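# The Smallest Consistent Little Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bag of Little Bootstraps (BLB) assesses an estimator while evaluating it on only $b\ll n$ distinct points. Its consistency theorem asserts that any $b\to\infty$ suffices for every Hadamard differentiable estimator over a Donsker class. We show that this assertion fails whenever $b=o(n)$, and we replace it with necessary and sufficient conditions. Our main result determines, for every Donsker class, the size at which the conclusion can be restored. The threshold is $\sqrt n\,e(b)\to0$, where $e(b)$ is the smallest error of a $b$-point quadrature rule for the class, and it is sharp up to an additive term in $b$ that grows arbitrarily slowly. Above it, a new procedure is consistent, and some $b=o(n)$ always qualifies. Below it, no choice of points, weights or resampling law succeeds. We also find the exact smoothness requirement of the original BLB and give a data-driven choice of $b$.

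## 1. Introduction

Resampling methods quantify uncertainty by recomputing an estimator many times, which is expensive on a large dataset. Kleiner et al. (2012) proposed BLB to reduce this cost. It draws resamples of nominal size $n$ from a subset of only $b$ observations, so that each evaluation is cheap and the output needs no rescaling. Their Theorem 1 states that BLB is consistent for any $b\to\infty$ under the standard hypotheses for the bootstrap: a Donsker class and a Hadamard differentiable functional.

That statement is false. Its proof applies the bootstrap delta method, which requires the center of the resampling distribution to lie within order $n^{-1/2}$ of the truth. A random subset lies at distance of order $b^{-1/2}$. Differentiability at the truth does not control increments of size $n^{-1/2}$ that far away.

We therefore ask how small the subsets can be under these hypotheses, and we answer the question for every Donsker class. Theorem 1 characterizes the schemes that are consistent for all Hadamard differentiable estimators. Theorem 2 shows that the original BLB has this property only when $b$ is of order $n$, and finds the additional smoothness that permits each smaller $b$. Theorem 3, our main result, gives the optimal size over all schemes and a procedure that attains it. Under an entropy condition, Theorem 4 retains BLB's own resampling step and changes only the subsets.

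Section 2 fixes notation and Section 3 reviews earlier work. Section 4 describes the new procedure. We state the consistency results in Section 5, compute subset sizes in Section 6, and select them from data in Section 7. All proofs are in the appendix.

## 2. Setting and Notation

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a standard Borel space $\mathcal X$, and let $\mathbb P_n$ be their empirical measure. Let $\mathcal F$ be a pointwise bounded $P$-Donsker class with $\sup_f|Pf|<\infty$. In place of the usual measurability conditions, we take $\mathcal F$ to be countable. We assume that some $f_0\in\mathcal F$ has variance $\sigma^2>0$.

Measures are regarded as elements of $\ell^\infty(\mathcal F)$, with $\|\mu\|=\sup_f|\mu f|$. Thus $\sqrt n(\mathbb P_n-P)\rightsquigarrow\mathbb G$, a tight centered Gaussian element. Its support $S$ is a closed separable linear subspace. Let $\mathcal M_b$ be the set of probability measures supported on at most $b$ points, let $\mathcal M=\bigcup_b\mathcal M_b$, and define the quadrature error
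$$e(b)=\inf_{\mu\in\mathcal M_b}\|\mu-P\|.$$

An estimator is $\hat\theta_n=\theta(\mathbb P_n)$, where $\theta$ maps $\mathcal M\cup\{P\}$ into a separable Banach space and is measurable in the atoms and weights. We write $\theta\in\mathcal H$ if $\theta$ is Hadamard differentiable at $P$ tangentially to $S$. That is, for a continuous linear map $\theta'$ on $S$,
$$t^{-1}\{\theta(P+th_t)-\theta(P)\}\to\theta'(h)$$
whenever $t\downarrow0$, $h_t\to h\in S$, and $P+th_t$ is in the domain. The law $Q_n(P)$ of $\sqrt n(\hat\theta_n-\theta(P))$ then converges to the law $L_\theta$ of $\theta'(\mathbb G)$.

A *little bootstrap of size* $b=b_n$ is any rule, not depending on $\theta$, that produces a random *bag* $B\in\mathcal M_b$ and then a random *resample* $B^*\in\mathcal M_b$. It estimates $Q_n(P)$ by the conditional law $\hat Q_n$, given the data and $B$, of the root
$$\sqrt n\{\theta(B^*)-\theta(B)\}.$$
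In BLB, $B$ is the empirical measure of a uniformly random subset of size $b$, and $B^*$ is the empirical measure of $n$ draws from $B$. We ignore Monte Carlo error throughout.

The rule is *consistent for* $\theta$ if $d_{BL}(\hat Q_n,L_\theta)\to0$ in probability, where $d_{BL}$ is the bounded Lipschitz metric. It is *universally consistent* if this holds for all $\theta\in\mathcal H$. It is *linearly consistent* if this holds for all maps $\mu\mapsto(\mu f_1,\dots,\mu f_m)$ with $f_i\in\mathcal F$.

Kleiner et al. average a weakly continuous quality measure $\xi$ over $s$ identically distributed bags, and their conclusion reads
$$s^{-1}\sum_{j=1}^s\xi(\hat Q_n^{(j)})-\xi(Q_n(P))\xrightarrow{P}0.\tag{1}$$
Consistency implies (1) for fixed $s$, and for arbitrary $s=s_n$ if $\xi$ is bounded. Inconsistency makes (1) fail for every sequence $s_n$: take the bounded function $\xi=d_{BL}(\cdot,L_\theta)$ and compute expectations.

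Finally, random elements $Z_n$ of $\ell^\infty(\mathcal F)$ are *$S$-tight* if, for each $\epsilon>0$, some finite $K\subset S$ satisfies
$$\limsup_n\Pr\{\operatorname{dist}(Z_n,K)>\epsilon\}\le\epsilon .$$

## 3. Related Work

The journal version of the BLB paper (Kleiner et al., 2014) restricts the theorem to fixed $s$ but still allows any $b\to\infty$. Sengupta et al. (2016) prove a limit theorem for the process underlying their subsampled double bootstrap, and draw the same conclusion for Hadamard differentiable functionals. Basiri et al. (2016) and Lam (2022) study further variants. The limit theorems for the resampled *process* are not in question here; the difficulty lies in passing to functionals. Our counterexamples concern even the unconditional law of the root, so they also apply to the subsampled double bootstrap. Musambi et al. (2026) select $b$ from a grid for nonsmooth estimators, without claiming general distributional validity.

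For the ordinary bootstrap, Dümbgen (1993) and Fang & Santos (2019) study which functionals are handled correctly. We instead fix the class of functionals and characterize the schemes. The $m$ out of $n$ bootstrap (Bickel et al., 1997) is not a little bootstrap in our sense, since it rescales its output by a known convergence rate and uses $\hat\theta_n$. Theorem 3(iii) allows arbitrary rescaling, provided that every evaluation of $\theta$ is small.

Several of our tools are borrowed. The mixing step in Algorithm 1 is that of the rescaling bootstrap of survey sampling (Rao & Wu, 1988; Rao et al., 1992), and is related to the numerical bootstrap (Hong & Li, 2020). The counterexamples use the classical gliding hump method. Section 6 uses halving and partial coloring from discrepancy theory (Matoušek et al., 1993; Giannopoulos, 1997; Matoušek, 1999; Reis & Rothvoss, 2023). The lower bounds on quadrature error there go back to Bakhvalov (1959) and Alexander (1990). For recent work on quadrature, see Hayakawa et al. (2022) and Ullrich (2026). We claim no novelty for the approximation rates. Our contribution is to prove that quadrature error exactly determines when a little bootstrap can be universally consistent.

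## 4. The Anchored Little Bootstrap

In BLB, one random subset determines both the point at which $\theta$ is probed and the perturbations used to probe it. These two tasks need very different numbers of points, and Algorithm 1 separates them. The bag is chosen to lie close to $\mathbb P_n$, and a few fresh draws supply the perturbation.

---
**Algorithm 1** Anchored little bootstrap

**Input:** data; $\mathcal F$; $\theta$; $\xi$; bag size $b'$; number of draws $k\le n$

1. Choose $B\in\mathcal M_{b'}$ minimizing $\|B-\mathbb P_n\|$ to within $1/n$.
2. For each Monte Carlo iteration:
   - draw $k$ points from $\mathbb P_n$, with empirical measure $\mathbb P_k^*$;
   - set $B^*=(1-\sqrt{k/n})\,B+\sqrt{k/n}\;\mathbb P_k^*$;
   - record $\sqrt n\{\theta(B^*)-\theta(B)\}$.
3. Return $\xi$ of the distribution of the recorded values.

---

Each evaluation involves at most $b'+k$ distinct points with nonnegative weights. The factor $\sqrt{k/n}$ acts on the weights, so the values of $\theta$ need no correction. A single bag serves every $\theta$ and $\xi$. It can be chosen in a universally measurable way (Bertsekas & Shreve, 1978, Proposition 7.50). Section 7 gives a version whose bag consists of data points.

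## 5. Statistical Correctness

We begin with a criterion that applies to every little bootstrap.

**Theorem 1.** *A little bootstrap is universally consistent if and only if it is linearly consistent and both $\sqrt n(B-P)$ and $\sqrt n(B^*-P)$ are $S$-tight.*

*If it is linearly but not universally consistent, there is a bounded Lipschitz real functional $R\in\mathcal H$ with $R'=0$ and the following property. For every real $\theta\in\mathcal H$, the rule is consistent for $\theta+\lambda R$ for at most two values of $\lambda\in\mathbb R$.*

Thus, when the criterion fails, every real estimator has arbitrarily small perturbations, with the same limit law, for which the rule is inconsistent. The ordinary bootstrap is consistent for all of them.

To describe what random subsets achieve, let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(t)=o(t)$ and $\omega(2t)=O(\omega(t))$ as $t\downarrow0$. Let $\mathcal H_\omega$ consist of the $\theta\in\mathcal H$ whose derivative has a continuous linear extension to $\ell^\infty(\mathcal F)$ satisfying
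$$\theta(\mu)-\theta(P)-\theta'(\mu-P)=O\big(\omega(\|\mu-P\|)\big)\qquad\text{as }\mu\to P.$$

**Theorem 2.** *Consider the original BLB, with $b\to\infty$ and $b\le n$.*

*(i) It is universally consistent if and only if $\liminf b/n>0$.*

*(ii) It is consistent for all $\theta\in\mathcal H_\omega$ if and only if $\sqrt n\,\omega(b^{-1/2})\to0$.*

*In each case, when the condition fails there is a counterexample $\theta(\mu)=g(\mu f_0)$ with $g$ Lipschitz and $g'(Pf_0)=1$.*

These counterexamples are Fréchet differentiable at $P$. Hence Theorem 1 of Kleiner et al. (2012) fails for every $b=o(n)$, every $s$, and every nondegenerate class, whichever tangent space is intended.

For $\omega(t)=t^{1+\kappa}$, part (ii) requires $b/n^{1/(1+\kappa)}\to\infty$. The recommended choice $b=n^{0.7}$ therefore covers $\mathcal H_\omega$ exactly when $\kappa>3/7$. Individual estimators, such as linear ones, can need less, so this does not conflict with experiments on smooth regression estimators.

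Our main result restores (1) with no additional smoothness, at the smallest possible size. For its last part, a *black-box procedure of size $b$* is any measurable, possibly randomized algorithm that sees the data, evaluates $\theta$ at finitely many adaptively chosen elements of $\mathcal M_b$, and outputs a number $\tilde\theta_n$.

**Theorem 3.** *Let $k=k_n\le n$ tend to infinity, however slowly.*

*(i) Suppose that $\sqrt n\,e(b)\to0$. Then Algorithm 1 with $b'=b+k$ is universally consistent, and for every $\theta\in\mathcal H$,*
$$\sqrt n\{\theta(B)-\hat\theta_n\}\xrightarrow{P}0.\tag{2}$$
*Moreover, $e(b)=o(b^{-1/2})$ always holds, so some $b=o(n)$ satisfies the hypothesis.*

*(ii) Suppose that $\sqrt n\,e(b+k)\not\to0$. Then no little bootstrap of size $b$ is universally consistent, even if it may depend on $P$.*

*(iii) Under the hypothesis of (ii), for every black-box procedure of size $b$ and every $M>0$, there is a real $\theta\in\mathcal H$ with $\theta'(h)=h(f_0)$ and*
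$$\limsup_n\Pr\{\sqrt n\,|\tilde\theta_n-\theta(P)|\ge M\}\ge\tfrac12 .$$

Conclusion (2) goes beyond (1). For real $\theta$ with a nondegenerate limit, the percentiles of $\theta(B^*)$ agree with those of the full bootstrap up to $o_P(n^{-1/2})$. They give a valid confidence interval without any evaluation of $\theta$ on the full data. Part (iii), applied to the midpoint of an interval, shows that below the threshold no black-box procedure gives valid 95% intervals of this length for all $\theta$, however many evaluations it makes.

## 6. Scalability

We now make the threshold explicit and show that BLB's multinomial resampling can attain it. Suppose that $|f|\le1$ for all $f\in\mathcal F$. Suppose also that the absolutely convex hull of $\mathcal F$ satisfies, for some $A>0$ and $p\in(0,2)$,
$$\log N\big(\epsilon,\operatorname{aco}\mathcal F,L^2(\mu)\big)\le A\epsilon^{-p}\qquad(0<\epsilon\le1,\ \mu\in\mathcal M),\tag{3}$$
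where $N$ denotes the covering number. Write $\|\nu\|_\times=\sup_{f,g\in\mathcal F}|\nu(fg)|$.

**Theorem 4.** *Under these assumptions there is $C=C(A,p)$ with the following properties.*

*(i) For every dataset and $2\le b\le n$, some probability measure $B$ on at most $b$ data points satisfies*
$$\|B-\mathbb P_n\|\le Cb^{-1/p},\qquad\|B-\mathbb P_n\|_\times\le Cb^{-1/2}.\tag{4}$$
*If $p>1$, the data can be partitioned into subsets of size at most $b$ whose unweighted empirical measures all satisfy (4).*

*(ii) Let $b/n^{p/2}\to\infty$. Take any number $s=s_n$ of bags satisfying (4), and resample $n$ points from each as in BLB. Then for every $\theta\in\mathcal H$,*
$$\max_{j\le s}\Big\{d_{BL}(\hat Q_n^{(j)},L_\theta)+\sqrt n\,\|\theta(B^{(j)})-\hat\theta_n\|\Big\}\xrightarrow{P}0 .$$

In particular, (1) holds for all continuous $\xi$ and all $s_n$, with no integrability condition. For $p>1$, the only change to BLB is that its random partition is replaced by a balanced one.

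**Corollary 1.** *Let $P$ have a density bounded away from zero on $\mathcal X=[0,1]^d$. A universally consistent little bootstrap of size $b$ exists if and only if*

- *$b/n^{d/(d+1)}\to\infty$, when $\mathcal F$ consists of the indicators of half-spaces with rational coefficients;*
- *$b/n^{d/(2\beta)}\to\infty$, when $\mathcal F$ is a countable uniformly dense subset of the unit Hölder ball of order $\beta>d/2$.*

*In both cases BLB with the bags of Theorem 4 attains the threshold.*

For half-spaces, $b=n^{0.7}$ thus suffices in the plane if the partition is balanced. In three or more dimensions, no little bootstrap of that size is universally consistent.

## 7. Hyperparameter Selection

Kleiner et al. (2012) leave the automatic choice of $b$ to future work. Although $e(b)$ is unknown, the distance from a bag to $\mathbb P_n$ is observable. Let $\hat b(\epsilon)$ be the least number of data points that carry a probability measure $B$ with $\sqrt n\|B-\mathbb P_n\|<\epsilon$.

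**Theorem 5.** *Let $k\le n$ tend to infinity.*

*(i) For any positive $\epsilon_n\to0$, Algorithm 1 run with a bag attaining $\hat b(\epsilon_n)$ is universally consistent and satisfies (2).*

*(ii) Suppose that some universally consistent little bootstrap, possibly depending on $P$, uses bags of at most $b_n$ data points. Then there is $\delta_n\to0$ such that $\Pr\{\hat b(\epsilon_n)\le b_n+k\}\to1$ whenever $\epsilon_n\ge\delta_n$.*

The rule is therefore valid for every Donsker class. If its tolerance decreases slowly enough, it also matches any valid competitor up to an arbitrarily slowly growing number of points.

## 8. Conclusion

Under Hadamard differentiability alone, the size of a consistent little bootstrap is governed by the quadrature error of the underlying class. Random subsets need $b$ of order $n$, whereas suitably chosen bags always permit $b=o(n)$. Our results are first order and bound the size of the inputs to $\theta$. They do not bound the one-time cost of finding the bag, which depends on the class.

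## Appendix: Proofs

### A.1. Preliminaries

We use three results from van der Vaart & Wellner (1996), abbreviated VW.

**(F1)** (Theorem 3.6.3.) Let $\mathbb P^*$ be the empirical measure of $N'$ draws from $\mathbb P_N$, where $N,N'\to\infty$ at any relative rate. Then $\sqrt{N'}(\mathbb P^*-\mathbb P_N)\rightsquigarrow\mathbb G$ conditionally, in probability.

**(F2)** (Theorem 3.9.4.) If $\theta\in\mathcal H$ and $\sqrt n(\mu_n-P)\rightsquigarrow U\in S$, then $\sqrt n\{\theta(\mu_n)-\theta(P)\}\rightsquigarrow\theta'(U)$. This also holds jointly for finitely many jointly convergent sequences.

**(F3)** (Theorem 2.8.9.) Let $\mathcal F$ be uniformly bounded, with finite uniform entropy integral. If deterministic laws $\mu_n$ satisfy $\|\mu_n-P\|+\|\mu_n-P\|_\times\to0$, then the empirical process of $n$ draws from $\mu_n$ converges weakly to $\mathbb G$.

Sums and bounded scalar multiples of $S$-tight sequences are $S$-tight. A sequence that converges weakly to $\mathbb G$, either unconditionally or conditionally in probability, is $S$-tight: use the test functions $\min\{1,\operatorname{dist}(\cdot,K)\}$.

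Conversely, every subsequence of an $S$-tight sequence has a further subsequence with a weak limit in $S$. Indeed, $\mathcal F$ is totally bounded in the standard deviation semimetric, and all elements of $S$ are uniformly continuous for it (VW, Example 1.5.10). So $S$-tightness gives tight marginals and asymptotic equicontinuity, and VW, Theorems 1.5.4 and 1.5.7, give the limit. It lies in $S$ because $\operatorname{dist}(Z_n,S)\to0$ in probability. The same argument applies jointly to finitely many sequences.

Finally, if $\sqrt n\|B-\mathbb P_n\|\to0$ in probability, then $\sqrt n(B-P,\mathbb P_n-P)\rightsquigarrow(\mathbb G,\mathbb G)$. By (F2),
$$\sqrt n\|B-\mathbb P_n\|\xrightarrow{P}0\quad\Longrightarrow\quad\sqrt n(B-P)\text{ is $S$-tight and (2) holds.}\tag{5}$$

### A.2. Proof of Theorem 1

**Sufficiency.** Let $B^{**}$ be a second resample, conditionally independent of $B^*$. This device is due to Hoeffding; see Bücher & Kojadinovic (2019). Every subsequence has a further subsequence along which
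$$\sqrt n\,(B-P,\ B^*-B,\ B^{**}-B)\rightsquigarrow(U,V,V')\in S^3.$$
Linear consistency and conditional independence identify the finite-dimensional laws of $(V,V')$ as those of two independent copies of $\mathbb G$.

By (F2) and linearity of $\theta'$, the two roots converge jointly to $(\theta'(V),\theta'(V'))$. This limit law does not depend on the subsequence. Hence, for bounded continuous $g$,
$$E\,\hat Q_ng\to L_\theta g,\qquad E(\hat Q_ng)^2\to(L_\theta g)^2 .$$
Thus $\hat Q_ng\to L_\theta g$ in probability. Countably many such $g$ determine weak convergence on a separable space, so the rule is consistent for $\theta$.

**Necessity.** We use three lemmas. Fix increasing finite sets $K_j\subset S$ that contain $0$ and have dense union. Put $\phi(t)=\min\{1,(t-1)_+\}$. For a function $r$ on $\ell^\infty(\mathcal F)$, write
$$W_n(r)=\sqrt n\{r(B^*-P)-r(B-P)\},\qquad Z_n=\sqrt n(B^*-B)f_0 .$$

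**Lemma 1.** *Let $a_j\downarrow0$ and $c,C>0$. Suppose that whenever $r(x)\ne0$, some $j$ satisfies $\operatorname{dist}(x/a_j,K_j)\ge c$ and $|r(x)|\le Ca_j$. Then $r(0)=0$, and $r$ has Hadamard derivative zero at $0$ tangentially to $S$.*

*Proof.* Since $0\in K_j$, we have $r(0)=0$. Suppose that $t_l\downarrow0$, $h_l\to h\in S$, and $|r(t_lh_l)|\ge\delta t_l$ for some $\delta>0$. Let $j_l$ be the corresponding indices and $u_l=t_l/a_{j_l}$. Then $u_l\le C/\delta$. Also $ca_{j_l}\le\|t_lh_l\|\to0$, so $j_l\to\infty$. Along a subsequence, $u_lh_l$ converges to a point of $S$. Hence $\operatorname{dist}(u_lh_l,K_{j_l})\to0$ along it, a contradiction. ∎

**Lemma 2.** *Suppose that the rule is linearly consistent and that $D_n=\max\{\|B-P\|,\|B^*-P\|\}\to0$ in probability. Let $\mu_n$ denote either $B$ or $B^*$. Suppose that $c>0$, integers $n_j\uparrow\infty$, and sets $C_j\ni0$ satisfy*
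$$\Pr\{\operatorname{dist}(\sqrt{n_j}(\mu_{n_j}-P),C_j)\ge2c\}\ge2c .\tag{6}$$
*Put $a_j=n_j^{-1/2}$. Then there is a bounded Lipschitz real function $r$ such that:*

*(a) if $r(x)\neq0$, some $j$ satisfies $\operatorname{dist}(x/a_j,C_j)\ge c$ and $|r(x)|\le a_j$;*

*(b) $W_n(r)$ does not tend to zero in probability.*

*Proof.* Set $a_0=1$. Passing recursively to a subsequence, we may assume that $a_j\le a_{j-1}/j$ and $\Pr\{D_{n_j}>ca_{j-1}/2\}\le c$. Define
$$\psi_j(x)=\phi\Big(\frac{\operatorname{dist}(x/a_j,C_j)}{c}\Big),\qquad\chi_j(x)=1-\phi\Big(\frac{2\|x\|}{ca_{j-1}}\Big),\tag{7}$$
$$\tilde r(x)=\sum_{j\ge1}a_j\,\psi_j(x)\,\chi_j(x)\,e^{ix(f_0)/a_j}.$$
The $j$th term has modulus at most $a_j$ and Lipschitz constant at most $1+3/c$. It vanishes outside the shell $ca_j<\|x\|<ca_{j-1}$. These shells are disjoint, so $\tilde r$ is bounded, is Lipschitz, and satisfies (a).

Take $n=n_j$. With probability at least $c$, the event in (6) occurs and $D_n\le ca_{j-1}/2$. On this intersection, consider the two points $B-P$ and $B^*-P$. Terms before the $j$th vanish at both, $\chi_j=1$ at both, and $\psi_j=1$ at one of them at least. Later terms contribute at most $a_{j+1}$ at each point. Therefore
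$$|W_n(\tilde r)|\ge\big|\psi_j(B^*-P)e^{iZ_n}-\psi_j(B-P)\big|-2/j\ge|\sin Z_n|-2/j .$$
For the last step, take imaginary parts, first multiplying by $e^{-iZ_n}$ if $\psi_j(B-P)=1$.

Since $Z_n\rightsquigarrow N(0,\sigma^2)$, some $\delta>0$ satisfies $\Pr\{|\sin Z_n|\le\delta\}\le c/2$ for large $n$. Thus $W_n(\tilde r)$ does not tend to zero in probability. Either the real or the imaginary part of $\tilde r$ has the required properties. ∎

**Lemma 3.** *Let $\theta$ and $R=r(\cdot-P)$ be real elements of $\mathcal H$, with $R'=0$. If the unconditional law of the root of $\theta+\lambda R$ converges to $L_\theta$ for three values of $\lambda$, then $W_n(r)\to0$ in probability.*

*Proof.* These roots are $T_n+\lambda W_n(r)$, where $T_n$ is the root of $\theta$, and $L_\theta$ is a centered normal law, possibly degenerate. Two of the values show that $(T_n,W_n(r))$ is tight and that each subsequential limit $(T,W)$ is square integrable. The quadratic $E(T+\lambda W)^2$ takes the same value at three points, so $EW^2=0$. ∎

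Linear consistency is plainly necessary. Assume it, and suppose that $\sqrt n(\mu_n-P)$ is not $S$-tight, where $\mu_n$ is $B$ or $B^*$. There are two cases.

If $D_n\to0$ in probability, the failure of $S$-tightness gives (6) with $C_j=K_j$ for suitable $c$ and $n_j$. Take $r$ from Lemma 2. Its derivative is zero by Lemma 1.

Otherwise, for some $c>0$, we have $\Pr\{D_n\ge2c\}\ge c$ infinitely often. The function $\tilde r(x)=\phi(\|x\|/c)e^{ix(f_0)}$ is bounded and Lipschitz, and vanishes near $0$. On $\{D_n\ge2c\}$,
$$|W_n(\tilde r)|\ge\sqrt n\,|\sin(Z_n/\sqrt n)|=|Z_n|+o_P(1).$$
So its real or imaginary part $r$ satisfies Lemma 2(b).

In both cases, $R=r(\cdot-P)$ lies in $\mathcal H$, $R'=0$, and $W_n(r)$ does not tend to zero in probability. Consistency implies unconditional convergence of the root, so Lemma 3 completes the proof. ∎

### A.3. Proof of Theorem 2

The bag is distributed as $\mathbb P_b$. By (F1), BLB is linearly consistent and $\sqrt n(B^*-B)$ is $S$-tight. In particular, $D_n=O_P(b^{-1/2})$.

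(i) We have $\sqrt n(B-P)=\sqrt{n/b}\cdot\sqrt b(B-P)$. If $n/b$ is bounded, this is $S$-tight, and Theorem 1 applies. Otherwise its $f_0$ coordinate is not bounded in probability. Apply Theorem 1 to the class $\{f_0\}$, for which $S=\mathbb R$. It yields a counterexample $\mu f_0+\lambda r(\mu f_0-Pf_0)$, with $r$ Lipschitz and $r'(0)=0$.

(ii) For $\theta\in\mathcal H_\omega$, the doubling property of $\omega$ shows that the root equals
$$\theta'\big(\sqrt n(B^*-B)\big)+O_P\big(\sqrt n\,\omega(b^{-1/2})\big).$$
If the last term is $o_P(1)$, the two-resample argument of A.2 proves consistency.

Conversely, suppose that $\sqrt{n_j}\,\omega(b_j^{-1/2})\ge\delta>0$ along a subsequence, where $b_j=b_{n_j}$. Work with the class $\{f_0\}$ and the sets $C_j=[-\sqrt{n_j/b_j},\sqrt{n_j/b_j}]$. The distance in (6), with $\mu_n=B$, is at least $1$ whenever $\sqrt{b_j}\,|Bf_0-Pf_0|\ge2$. This event has a positive limiting probability, so Lemma 2 applies for small $c$ and large $j$.

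If the resulting function has $r(x)\ne0$, then for some $j$ we have $|x|\ge b_j^{-1/2}$ and
$$|r(x)|\le n_j^{-1/2}\le\omega(b_j^{-1/2})/\delta\le\omega(|x|)/\delta .$$
Thus $\mu f_0+\lambda r(\mu f_0-Pf_0)$ belongs to $\mathcal H_\omega$. By Lemma 3, BLB is inconsistent for it for all but at most two $\lambda$. ∎

### A.4. Proofs of Theorems 3 and 5

The key fact is that a bounded number of extra atoms can move a measure by approximately $n^{-1/2}h$, for any given $h\in S$.

**Lemma 4.** *For finite $K\subset S$ and $\epsilon>0$, there is an integer $m$ such that the following holds with probability tending to one. For every $\mu\in\mathcal M$ and $h\in K$, some probability measure $\mu^h$, supported on the atoms of $\mu$ and at most $m$ data points, satisfies*
$$\|\sqrt n(\mu^h-\mu)-h\|\le\epsilon+\sqrt m\,\|\mu-P\| .\tag{8}$$

*Proof.* Each $h\in K$ is in the support of $\mathbb G$. By the portmanteau theorem, one $m$ satisfies $\Pr\{\|\sqrt m(\mathbb P_m-P)-h\|<\epsilon\}>0$ for all $h\in K$.

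Form $\lfloor n/m\rfloor$ disjoint blocks of $m$ observations. With probability tending to one, each $h\in K$ has a block whose empirical measure $\pi_h$ satisfies $\|\sqrt m(\pi_h-P)-h\|<\epsilon$. Set $\mu^h=(1-\sqrt{m/n})\mu+\sqrt{m/n}\,\pi_h$. Then
$$\sqrt n(\mu^h-\mu)=\sqrt m(\pi_h-P)+\sqrt m(P-\mu),$$
which gives (8). ∎

**Lemma 5.** *Let $\mu_n\in\mathcal M$ be random, with $\sqrt n(\mu_n-P)$ $S$-tight. Let $k\to\infty$, and let $\nu_n$ be $\mathbb P_n$ or $P$. The distance from $\nu_n$ to the probability measures supported on the atoms of $\mu_n$ and at most $k$ data points is $o_P(n^{-1/2})$.*

*Proof.* The sequence $\sqrt n(\nu_n-\mu_n)$ is $S$-tight. Given $\epsilon$, take $K$ from the definition and $m$ from Lemma 4. Eventually $m\le k$, and $\sqrt m\|\mu_n-P\|=o_P(1)$. So, with probability at least $1-\epsilon-o(1)$, some $h\in K$ gives $\sqrt n\|\mu_n^h-\nu_n\|\le3\epsilon$. ∎

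**Proof of Theorem 3(i).** Choose deterministic $\mu_n\in\mathcal M_b$ with $\sqrt n\|\mu_n-P\|\to0$. By Lemma 5, the bag of Algorithm 1 satisfies $\sqrt n\|B-\mathbb P_n\|\to0$ in probability. Furthermore,
$$\sqrt n(B^*-B)=\sqrt k(\mathbb P_k^*-\mathbb P_n)+\sqrt k(\mathbb P_n-B).$$
The second term is $o_P(1)$, and (F1) applies to the first. Theorem 1 and (5) give universal consistency and (2).

Next apply Lemma 5 with $\mu_n=\mathbb P_n$ and $\nu_n=P$. The approximating measures lie in $\mathcal M_n$, so $\sqrt n\,e(n)\to0$. Hence $\sqrt n\,e(\lceil\delta n\rceil)\to0$ for each fixed $\delta>0$, and therefore also for some sequence $\delta_n\to0$.

**Proof of Theorem 3(ii).** Suppose that $\sqrt n\,e(b+k)\ge4c>0$ for all $n$ in an infinite set $\mathcal N$. We claim that, for each finite $K\subset S$ and all large $n\in\mathcal N$,
$$\operatorname{dist}(\sqrt n(\mu-P),K)\ge2c\qquad\text{for every }\mu\in\mathcal M_b.\tag{9}$$

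Apply Lemma 4 to $-K$ with $\epsilon=c$. For large $n$ its event is nonempty, so measures satisfying (8) exist. If $\|\sqrt n(\mu-P)-h\|<2c$ with $h\in K$, then $\mu^{-h}\in\mathcal M_{b+m}\subset\mathcal M_{b+k}$ and
$$\sqrt n\|\mu^{-h}-P\|\le3c+\sqrt{m/n}\,\big(2c+\max_{h'\in K}\|h'\|\big)<4c$$
for large $n$. This contradiction proves (9).

By (9), no sequence of bags in $\mathcal M_b$ has $\sqrt n(B-P)$ $S$-tight. Theorem 1, whose proof allows the rule to depend on $P$, gives the result.

**Proof of Theorem 3(iii).** Choose $n_j$ such that (9) holds at $n=n_j$ with $K=K_j$, and such that $a_j=n_j^{-1/2}$ satisfies $a_{j+1}\le a_j/2$. Define $\psi_j$ by (7) with $C_j=K_j$. For $\tau\in\{-1,1\}^{\mathbb N}$, put
$$\theta_\tau(\mu)=\mu f_0+M\sum_j\tau_ja_j\{1-\psi_j(\mu-P)\}.$$
If $J$ is the first index with $\psi_J(x)>0$, then $|\sum_j\tau_ja_j\psi_j(x)|\le2a_J$. By Lemma 1, $\theta_\tau\in\mathcal H$ and $\theta_\tau'(h)=h(f_0)$.

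At $n=n_j$, (9) gives $\psi_j(\mu-P)=1$ for every permitted query $\mu$. Flipping $\tau_j$ therefore leaves the law of $\tilde\theta_n$ unchanged, while it moves $\theta_\tau(P)$ by $2Ma_j$. Let
$$q_j(\tau)=\Pr\{|\tilde\theta_{n_j}-\theta_\tau(P)|\ge Ma_j\}.$$
Its values before and after the flip sum to at least one. For independent uniform signs, it follows that $Eq_j(\tau)\ge1/2$. The reverse Fatou lemma gives $E\limsup_jq_j(\tau)\ge1/2$, so some $\tau$ has the required property. ∎

**Proof of Theorem 5.** The consistency argument for Theorem 3(i) used only that $\sqrt n\|B-\mathbb P_n\|\to0$ in probability. This proves (i).

For (ii), Theorem 1 allows us to apply Lemma 5 to the competitor's bags. Thus $\sqrt n$ times the distance from $\mathbb P_n$ to the probability measures on at most $b_n+k$ data points is $o_P(1)$. It is therefore smaller than some deterministic $\delta_n\to0$ with probability tending to one. ∎

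### A.5. Proofs of Theorem 4 and Corollary 1

In Lemma 6 and Theorem 4, constants depend only on $A$ and $p$. We use the following case of Reis & Rothvoss (2023, Theorem 6 of the arXiv version).

> Let $K\subset\mathbb R^m$ be symmetric and convex, with standard Gaussian measure at least $e^{-\alpha m}$. Let $H$ be a subspace of dimension at least $m/2$, and let $z\in[-1,1]^m$. Then some $y\in C(\alpha)K\cap H$ has $z+y\in[-1,1]^m$, with at least $m/4$ coordinates of $z+y$ equal to $\pm1$.

**Lemma 6.** *Assume (3). Let $m\ge2$, $x_i\in\mathcal X$, $u_i\in[0,1]$, and $z\in[-1,1]^m$. There is $y$ such that $z+y\in[-1,1]^m$ has at least $m/4$ coordinates equal to $\pm1$, and $\Delta=\sum_iy_iu_i\delta_{x_i}$ satisfies*
$$\Delta(\mathcal X)=0,\qquad\|\Delta\|\le Cm^{1-1/p},\qquad\|\Delta\|_\times\le C\sqrt m .$$

*Proof.* Let $U$ be the Euclidean unit ball and $t_f=(u_if(x_i))_{i\le m}$. Put
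$$T_1=m^{1/p-1/2}\{t_f:f\in\operatorname{aco}\mathcal F\},\qquad T_2=\operatorname{aco}\{t_{fg}:f,g\in\mathcal F\}.$$
By (3) with $\epsilon=m^{-1/p}$, at most $e^{Am}$ translates of $U$ cover $T_1$. The products $fg$ have entropy at most $C\epsilon^{-p}$, so Dudley's inequality bounds the Gaussian width of $T_2$ by $C\sqrt m$. By Sudakov's inequality, at most $e^{Cm}$ translates of $U$ cover $T_2$.

The closure $T$ of $T_1+T_2+U$ is therefore a symmetric convex body of volume at most $e^{Cm}\operatorname{vol}U$. The inequality of Bourgain & Milman (1987) states that its polar satisfies $\operatorname{vol}T\cdot\operatorname{vol}T^\circ\ge c^m(\operatorname{vol}U)^2$, with $c>0$ universal. Since $\operatorname{vol}(\sqrt m\,U)\ge1$, the set $K=\sqrt m\,T^\circ$ has volume at least $e^{-Cm}$.

Also $K\subset\sqrt m\,U$, where the Gaussian density is at least $(2\pi e)^{-m/2}$. So the quoted theorem applies to $K$ and $H=\{y:\sum_iu_iy_i=0\}$. The resulting $y$ satisfies $|\langle y,t\rangle|\le C\sqrt m$ on $T_1\cup T_2$, which gives both bounds. ∎

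**Proof of Theorem 4(i).** Start from $\mathbb P_n$, and suppose that the current measure has $N>b$ atoms. Its $m=\lceil N/2\rceil$ lightest atoms have weights $w_i\le2/N$. Apply Lemma 6 to them, with $z=0$ and $u_i=Nw_i/2$. Replacing $y$ by $-y$ if necessary, at least $m/8$ coordinates equal $-1$.

Replace each of these $m$ weights by $w_i(1+y_i)$. The result is a probability measure with at most $15N/16$ atoms. It has moved by at most $CN^{-1/p}$ in $\|\cdot\|$ and $CN^{-1/2}$ in $\|\cdot\|_\times$. Repeat until at most $b$ atoms remain. Summing the two geometric series proves (4).

Now let $p>1$, and consider $m>b$ data points. Start from $z=0$ with $u_i=1$, and repeatedly apply Lemma 6 to the coordinates not yet equal to $\pm1$. Each step leaves at most three quarters of them. When at most one remains, round it to a nearest sign. The resulting signs sum to $0$ or $\pm1$. Because $1-1/p>0$, the errors in the two norms sum to at most $Cm^{1-1/p}$ and $C\sqrt m$.

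The signs split the points into sets of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. The empirical measure of each is within $Cm^{-1/p}$ and $Cm^{-1/2}$ of its parent's in the two norms, since normalizing adds at most $1/m$. Split recursively until all sizes are at most $b$, and sum the errors along each branch.

**Proof of Theorem 4(ii).** Let $B$ be the first bag attaining the maximum. It suffices to prove the assertion for this one bag. By (4), $\sqrt n\|B-\mathbb P_n\|\to0$, so (5) applies.

Both $\mathcal F$ and its class of products are bounded with finite uniform entropy, hence Glivenko–Cantelli. With (4), this gives $\|B-P\|+\|B-P\|_\times\to0$ almost surely. By (F3), $\sqrt n(B^*-B)$ converges conditionally to $\mathbb G$. Theorem 1 completes the proof. ∎

**Proof of Corollary 1.** The Hölder ball satisfies (3) with $p=d/\beta$ (VW, Theorem 2.7.1).

Half-spaces cut out $O(m^d)$ subsets of $m$ points. By Haussler's packing lemma (Matoušek, 1999, Lemma 5.14), their $L^2(\mu)$ covering numbers are $O(\epsilon^{-2d})$, uniformly in $\mu\in\mathcal M$; for $d=1$ this is elementary. A covering bound $O(\epsilon^{-v})$ gives entropy $O(\epsilon^{-2v/(v+2)})$ for the convex hull (VW, Theorem 2.6.9). Applying this to $\mathcal F\cup(-\mathcal F)$ gives (3) with $p=2d/(d+1)$. In both cases, Theorem 4 proves sufficiency.

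For necessity, it is enough to show that $e(b)\ge cb^{-1/p}$ and apply Theorem 3(ii) with $k=\lceil n^{p/2}\rceil$. Given $\mu\in\mathcal M_b$, put $\nu=P-\mu$ and $N=\lceil(2b)^{1/d}\rceil$. At least half of the $N^d$ open grid cubes of side $1/N$ contain no atom of $\mu$. On each such cube place a copy of a fixed nonzero, nonnegative smooth bump, rescaled in its argument to have compact support in the cube. Their sum $\varphi$ satisfies $\nu\varphi\ge c$, and its derivatives of order $l$ are bounded by $C_lN^l$.

The Hölder norm of $\varphi$ is at most $CN^\beta$. This gives $\|\nu\|\ge cN^{-\beta}$ in the Hölder case, as required.

For half-spaces, let $F_u(t)=\nu\{x:\langle u,x\rangle\le t\}$ for unit vectors $u$. This function vanishes for $|t|>\sqrt d$, and rational approximation gives $|F_u(t)|\le\|\nu\|$ for almost every $t$. Its Fourier transform has modulus $|\hat\nu(\rho u)|/|\rho|$. Plancherel's theorem and polar coordinates yield
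$$\int|\hat\nu(\zeta)|^2|\zeta|^{-d-1}\,d\zeta\le C\|\nu\|^2 .$$
The derivative bounds and the Cauchy–Schwarz inequality give
$$\int|\hat\varphi|^2|\zeta|^{d+1}\,d\zeta\le\Big(\int|\hat\varphi|^2\,d\zeta\Big)^{1/2}\Big(\int|\hat\varphi|^2|\zeta|^{2d+2}\,d\zeta\Big)^{1/2}\le CN^{d+1}.$$
Fourier inversion and Cauchy–Schwarz now give $c\le\nu\varphi\le C\|\nu\|N^{(d+1)/2}$. Hence $e(b)\ge cb^{-(d+1)/(2d)}$. ∎
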